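# Tight Sample Bounds at Every Order for Finding the Parents of a Process in Markov Systems with Bounded Indegree

Claude

*Autonomous unpublished manuscript*

Abstract— **Quinn, Kiyavash and Coleman showed that exact statistics of $K+1$ processes at a time reveal the parents of a process with indegree at most $K$. We determine what this economy costs in data. Consider a stationary Markov system of $m$ processes with positive transition probabilities, indegree at most $K$, and directed information margin $\varepsilon$. It is observed through independent, adaptively chosen recordings of $r>K$ processes. For fixed $K$ and $r$, a fixed alphabet of at least eight symbols, large $m$ and small $\varepsilon$, the worst-case recording time needed to find the parents of one process is**
$$\Theta\left(\frac{m^K\log(1/\varepsilon)}{\varepsilon}+\mathbf 1\{r\le 2K\}\,\frac{m^{2K+1-r}}{\varepsilon^2}\right).$$
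**The whole graph takes $m$ times as long, within a factor $\log m$.**

## I. INTRODUCTION

In neuroscience, cell biology and network monitoring, an instrument can often follow only a few processes at once. The structure of the causal interactions must then be assembled from many small recordings. We call the number of processes recorded together the *order* of the experiment.

Quinn, Kiyavash and Coleman [1] showed that order $K+1$ is enough when each process has at most $K$ parents. Their algorithm computes the directed information to a process from every set of $K$ others and intersects the maximizing sets. The search is distributed, in that each process is treated separately.

The order cannot be lowered [2]. It remains to ask how much data a higher order would save, and whether a joint search over all processes would save more. We answer both questions for stationary Markov systems in which the true parents beat every incomplete set of at most $K$ processes by $\varepsilon$ in directed information rate. Throughout, $K$, $r$ and the alphabet are fixed. The lower bounds need at least eight symbols, large $m$ and small $\varepsilon$.

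The results are the following.

- We find the worst-case recording time for one process at every order $r>K$, up to constant factors. At order $K+1$ it is $m^K/\varepsilon^2$. Each further process, up to order $2K$, divides this by $m$ until it reaches $m^K\log(1/\varepsilon)/\varepsilon$. Order $2K+1$ always attains the latter value, and no fixed order beats it.
- Finding the parents of $w$ processes takes $w$ times as long, within a factor $\log(2w)$. Distributed search is therefore nearly optimal.
- If the recordings are fixed in advance, every order up to $2K$ needs time $\Omega(m^K/\varepsilon^2)$. A sample version of the algorithm of [1] is then optimal within a factor $\log m$.

The main step is a construction that places on the order of $m^{2K+1-r}$ nearly equivalent candidate parent sets in one system, so that each must be measured separately. Every process in it obeys the indegree bound and the margin. Some of its transition probabilities are close to zero. We show that this is unavoidable, since the $\varepsilon^{-2}$ term disappears when they are bounded below by a constant.

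## II. RELATED WORK

The closest work is the journal sequel [2] to [1]. It gives an exclusive-or example in which directed informations among $K$ processes do not suffice, and it bounds the sample complexity of plug-in estimators. We know of no earlier determination of the data needed for this problem as a function of the order.

For static models with all variables observed, Höffgen [3] gave $\varepsilon^{-2}$ bounds under bounded indegree. Bhattacharyya, Gayen, Price and Vinodchandran [4] obtained a rate near $\varepsilon^{-1}$ for trees through a test for conditional mutual information. They also noted that rare events force such a test to use $\Omega(\log(1/\varepsilon)/\varepsilon)$ samples. Lemma 4.1(a) is a fixed-alphabet version of their testing result, and Lemma 5.6 builds on their rare-event idea.

For prediction with experts, Saad and Blanchard [5] showed that observing two experts per round permits fast rates, while observing one does not. Our candidates are overlapping sets of processes, so a recording can hold more than one candidate without holding an arbitrary pair. The intermediate exponents come from this overlap. In sparse linear regression, a few extra features estimate the losses of all subsets at once, because second moments determine those losses [6]. General transition laws have no such structure.

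We borrow several standard tools: knockout tournaments with increasing confidence [7], the reference-measure argument for bandits [8], additive secret sharing against an observer with few probes [9], and the Gilbert–Varshamov counting argument.

Section III sets up the problem. Section IV gives the algorithm, starting from trees, and Section V proves the matching lower bound. Section VI treats fixed designs and uniformly positive systems.

## III. DEFINITIONS

### A. Notation and Information Measures

- Write $[m]=\{1,\dots,m\}$ and $[m]_i=[m]\setminus\{i\}$. Logarithms are natural.
- The integers $K\ge1$ and $r\ge K+1$ and the alphabet size $q$ are fixed. The positive constants $c$ and $C$ depend only on them and may change from line to line.
- $X_{i,\tau}$ is process $i$ at time $\tau$. For $B\subseteq[m]$, $X_{B,\tau}$ collects the processes in $B$, and $X_{B,\le\tau}$ is their history.
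- $H$ is entropy, $h_2$ is binary entropy, $D$ is Kullback–Leibler divergence, and $\mathrm{TV}$ is total variation distance. The Hellinger distance is given by $d_H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$.
- For stationary processes, the directed information rate from $B$ to $i$ is
$$\bar I(B\to i)=I(X_{i,1};X_{B,\le0}\mid X_{i,\le0}).$$

### B. Networks, Margins and Recordings

A *network* is a stationary Markov chain of $m$ processes with transition probabilities
$$\prod_{i=1}^m P_i(x_i'\mid x_i,x_{A(i)}),$$
where every factor is positive. The *parent set* $A(i)\subseteq[m]_i$ consists of the other coordinates on which $P_i$ actually depends. A set $B\subseteq[m]_i$ is *complete* for $i$ if $A(i)\subseteq B$, and *incomplete* otherwise.

*Definition 3.1:* The class $\mathcal N(m,\varepsilon)$ consists of the networks in which, for every $i$, we have $|A(i)|\le K$ and
$$\bar I(A(i)\to i)-\bar I(B\to i)\ge\varepsilon \tag{1}$$
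for all incomplete $B$ with $|B|\le K$.

The margin (1) quantifies the strict inequality of [1, Lemma 5.2], on which the algorithm of [1] rests.

A *recording* of a set $S$ with length $\ell$ is a stationary sample $(X_{S,1},\dots,X_{S,\ell})$, drawn independently of earlier recordings. A *procedure of order $r$* knows $m$, $K$ and $\varepsilon$, and makes recordings with $|S|\le r$. It may randomize, and it may choose each $S$ and $\ell$ from the earlier results. It has *time* $N$ if the lengths never total more than $N$.

*Definition 3.2:* For $1\le w\le m$, $N_r(m,w,\varepsilon)$ is the least time of a procedure of order $r$ that returns $(A(1),\dots,A(w))$ with probability at least $2/3$ on every network in $\mathcal N(m,\varepsilon)$.

We will compare this quantity with
$$\Psi_r=\frac{m^K\log(1/\varepsilon)}{\varepsilon}+\mathbf 1\{r\le2K\}\,\frac{m^{2K+1-r}}{\varepsilon^2}. \tag{2}$$

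## IV. DISCOVERING PARENTS FROM RECORDINGS OF A GIVEN ORDER

The benefit of an extra process can already be seen in a tree.

*Example 1:* Let $U_1$ and $U_2$ be copies of a common source of fair bits, each flipped with probability $\varepsilon$. Let $Y$ copy one of them with error probability $1/4$. A recording of a pair measures how often $Y$ agrees with one candidate. The two agreement rates differ by about $\varepsilon$, so separating them takes time of order $\varepsilon^{-2}$. A recording of all three can use just the steps where $U_1\ne U_2$. These occur at a rate of about $2\varepsilon$, and at each of them $Y$ sides with its parent with probability $3/4$.

The next lemma provides both kinds of comparison in general.

*Lemma 4.1:* Let $(Y,Z,W)$ have an unknown law $P$ on a product set $\Sigma$ of size at most $C$, where $Y$ takes $q$ values. Let $\varepsilon,\delta\le1/2$. With error probability at most $\delta$:

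(a) $C\varepsilon^{-1}\log(1/\varepsilon)\log(1/\delta)$ samples distinguish $I(Y;W\mid Z)=0$ from $I(Y;W\mid Z)\ge\varepsilon$;

(b) $C\varepsilon^{-2}\log(1/\delta)$ samples estimate $H(Y\mid Z)$ within $\varepsilon/5$.

*Proof:* By taking majorities or medians, it suffices to achieve error probability $1/4$. The empirical law $\hat P$ of $n$ samples satisfies $\mathbb E\,\chi^2(\hat P\|P)\le|\Sigma|/n$. The same bound follows for $d_H^2(\hat P,P)$ and $D(\hat P\|P)$.

For (b), write
$$H(\hat P)-H(P)=\sum(\hat P-P)\log(1/P)-D(\hat P\|P).$$
The sum has mean zero and variance at most $|\Sigma|/n$. Apply this to the laws of $(Y,Z)$ and of $Z$, and use Markov's inequality.

For (a), we use a standard comparison of divergences. The inequality $\log s\le s-1$ gives
$$2s^2\log s-s^2+1\le\big(3+2\log\max(s,1)\big)(s-1)^2.$$
For $s\le1$ this is direct, and for $s>1$ one first writes $s^2=(s-1)^2+(2s-1)$. Taking $s^2=P/Q$ and summing against $Q$ yields
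$$D(P\|Q)\le\big(3+\log\max(P/Q)\big)\,d_H^2(P,Q). \tag{3}$$

Suppose that $d_H^2(P,Q)\le a\le1$ for some $Q$ under which $Y$ and $W$ are independent given $Z$. Put
$$Q'=P_{ZW}\cdot\big((1-a)Q_{Y|Z}+a/q\big).$$
Passing through $Q$ and $P_{ZW}Q_{Y|Z}$ gives $d_H(P,Q')\le(2+\sqrt2)\sqrt a$. Also $P/Q'\le q/a$. Hence, by (3),
$$I(Y;W\mid Z)\le D(P\|Q')\le12a\big(3+\log(q/a)\big).$$
This is less than $\varepsilon$ when $a=c\varepsilon/\log(1/\varepsilon)$.

Declare the information to be zero exactly when $\hat P$ is within Hellinger distance $\sqrt a/2$ of a conditionally independent law. The answer is correct whenever $d_H(\hat P,P)\le\sqrt a/2$. This has probability at least $3/4$ once $n\ge16|\Sigma|/a$. ■

Fix a process $i$ and let $h(B)=H(X_{i,1}\mid X_{B\cup\{i\},0})$. The Markov property gives $h(B)=h(A(i))$ for every complete $B$. For an incomplete $B$ with $|B|\le K$, (1) gives
$$h(B)\ge H(X_{i,1}\mid X_{B\cup\{i\},\le0})\ge h(A(i))+\varepsilon.$$
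Recordings of length two therefore offer two ways to compare $K$-sets $B$ and $B'$.

- A *joint comparison* records $B\cup B'\cup\{i\}$ and applies Lemma 4.1(a) to the conditional mutual information $h(B)-h(B\cup B')$. It keeps $B$ if the answer is zero, and $B'$ otherwise.
- A *separate comparison* estimates $h(B)$ and $h(B')$ by Lemma 4.1(b), using order $K+1$. It keeps the set with the smaller estimate.

If at least one of the two sets is complete, either comparison keeps a complete set, except with the prescribed error probability.

A *knockout* repeatedly pairs off the surviving sets, allowing a bye, and keeps one from each pair until a single set remains. Comparisons in its $j$th stage are run with error probability $\delta2^{-j}$.

**Algorithm 1. GroupedKnockout**

Input: a process $i$, the margin $\varepsilon$, and $\delta$.

1. Set $t=\min(r-K-1,K)$. Group the $K$-subsets of $[m]_i$ by their $K-t$ smallest elements.
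2. In each group, run a knockout with joint comparisons.
3. Among the group winners, run a knockout with separate comparisons. Call the winner $B^*$.
4. For each $k\in B^*$, apply Lemma 4.1(a) to $h(B^*\setminus\{k\})-h(B^*)$ with error probability $\delta/K$.
5. Return those $k$ for which the answer is nonzero.

*Theorem 4.2:* For every alphabet size, $m>K$ and $\varepsilon\le1/2$,
$$N_r(m,w,\varepsilon)\le C\,w\log(2w)\,\Psi_r.$$

*Proof:* Two sets in one group have a union of size at most $K+t$, so the algorithm has order at most $r$.

If a stage of a knockout begins with a complete set, the comparison involving that set keeps a complete set except with probability $\delta2^{-j}$. Apply this to one group containing a complete set, and then to line 3. It follows that $B^*$ is complete except with probability $2\delta$. In that case the quantity in line 4 is zero for $k\notin A(i)$ and at least $\varepsilon$ for $k\in A(i)$. The total error probability is at most $3\delta$.

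A knockout among $n$ sets makes at most $n2^{1-j}$ comparisons in stage $j$, and
$$\sum_{j\ge1}n2^{1-j}\log(2^j/\delta)\le Cn\log(1/\delta).$$
Line 2 involves at most $m^K$ sets in all. Line 3 involves at most $m^{K-t}$ sets, and makes no comparison when $t=K$. The time is therefore at most $C\Psi_r\log(1/\delta)$. Run the algorithm for each $i\le w$ with $\delta=1/(9w)$. ■

Like the method of [1], this search is distributed. Its grouping is crude, and one might hope to chain joint comparisons across groups and avoid line 3. The next section shows that in the worst case nothing is gained by doing so.

## V. LOWER BOUNDS FOR TOPOLOGIES WITH BOUNDED INDEGREE

We first reduce the lower bound to the construction of a family of candidate sets that must be examined one at a time. We then construct one family for each term of (2). From here through Theorem 6.1, $q\ge8$, $m$ is large and $\varepsilon$ is small. Sums of bits are taken modulo two.

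### A. Reduction to a Search Problem

In a *layered system*, each process has a level and at most $K$ *inputs*, all on the preceding level. Its next value, of at most two bits, is a function of the current values of its inputs and of its own fresh randomness. Zero probabilities are allowed. A process without inputs is a *source*.

The vectors $(X_{k,\tau+\mathrm{level}(k)})_k$, for $\tau\in\mathbb Z$, are independent and identically distributed. We call them *rounds* and describe a system by one round.

The processes on the top level are the *targets*. The *gap* of a target $Y$ with input set $A$ is the minimum of $H(Y\mid E)-H(Y\mid A)$ within one round. Here $E$ ranges over the sets of at most $K$ lower-level processes with $A\not\subseteq E$.

To give the other processes a margin, append to every process a third bit, its *tag*. The tag of a target is zero. Any other tag is the sum of the tags of the inputs, flipped independently with probability $1/4$.

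*Lemma 5.1:* Consider a tagged layered system with $m$ processes, whose targets have labels in $[w]$ and gaps greater than $\varepsilon$. Any procedure as in Definition 3.2 finds the input sets of all its targets with probability at least $2/3$.

*Proof:* Since rounds are independent, the left side of (1) is a difference of conditional entropies within one round. Only the members of $B$ on levels below that of $i$ contribute. The difference is the sum of a nonnegative part from the original values and a nonnegative part from the tags.

For a target, the first part exceeds $\varepsilon$. For any other process, suppose that $B$ misses an input. Given all other lower-level tags, the tag of the process is a known bit plus two independent flips. The second part is therefore at least $h_2(3/8)-h_2(1/4)>0.09>\varepsilon$.

Now let each process replace its new value by a uniform symbol with probability $\eta$. Symbols beyond the eight in use are read as one fixed symbol. The result is a network whose parent sets are the input sets, and its rounds are still independent. The finitely many entropy differences are continuous in $\eta$, so it lies in $\mathcal N(m,\varepsilon)$ for small $\eta>0$. The success probability of a procedure with bounded time is also continuous in $\eta$. Let $\eta\to0$. ■

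The tags are independent of the original values, and their law does not involve the inputs of the targets. They affect none of the divergences below, so we omit them.

*Definition 5.2:* A *hiding scheme* with parameters $(n,\mathcal F,\kappa)$ consists of:

- a layered *base* with at most $Cn$ processes, whose top level consists of bits $U_1,\dots,U_n$;
- disjoint sets of base processes, called the *cells* of $1,\dots,n$;
- a nonempty family $\mathcal F$ of $K$-subsets of $[n]$, with each index in at most $C|\mathcal F|/n$ members;
- a rule that generates a target from the inputs $U_B$, with gap greater than $\varepsilon$, for each $B\in\mathcal F$;
- a *reference rule* that generates a target from the whole base round.

Attach any number of targets to the base, conditionally independent given the base. Let $B\in\mathcal F$ be disjoint from the input sets of the targets other than $i$, and let $|S|\le r$. Write $Q_B$ and $Q_0$ for the one-round laws of $S$ when target $i$ follows the rule for $B$ and the reference rule, respectively. Say that $S$ *covers* $B$ if it contains target $i$ and meets the cell of every $j\in B$. We require:

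(i) $Q_0=Q_B$ unless $S$ covers $B$;

(ii) either $D(Q_0\|Q_B)\le\kappa$ in all these cases, or $\mathrm{TV}(Q_0,Q_B)\le\kappa$ in all of them.

The reference rule is only a device for the proof and need not obey the indegree bound.

*Lemma 5.3:* If a hiding scheme has $n\ge cm$ and at most $m/2$ base processes, then
$$N_r(m,w,\varepsilon)\ge c\,w\,|\mathcal F|/\kappa.$$

*Proof:* The left side is nondecreasing in $w$. At the cost of a constant factor, we may therefore assume that $w\le c'n$ for a small constant $c'$. Then any $w-1$ members of $\mathcal F$ together intersect at most half of its members. Attach $w$ targets to the base, and add constant sources to make $m$ processes. Draw the input sets $(B_1,\dots,B_w)$ uniformly from the pairwise disjoint tuples in $\mathcal F^w$.

Take a successful procedure with time $N$, and let $T_i$ be the total length of its recordings that contain target $i$. Since $\sum_iT_i\le rN$, some $i$ has $\mathbb ET_i\le rN/w$. Stop the procedure without an answer if its next recording would take $T_i$ above $L=6rN/w$. By Lemma 5.1 and Markov's inequality, it still finds $B_i$ with probability at least $1/2$.

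Fix values of the other input sets for which this remains true. Then $B_i$ is uniform on a family $\mathcal F'$ with $|\mathcal F'|\ge|\mathcal F|/2\ge4$. The last inequality holds because $|\mathcal F|\ge n/C$.

Let $\mathbb P_B$ and $\mathbb P_0$ be the laws of the stopped procedure's transcript when target $i$ follows the rule for $B$ and the reference rule. Let $T_B$ be the total length of the recordings that cover $B$. We claim that
$$\mathrm{TV}(\mathbb P_0,\mathbb P_B)\le\sqrt{\kappa\,\mathbb E_0T_B}. \tag{4}$$
By (i), only covering recordings differ in law. One of length $\ell$ sees target $i$ in exactly $\ell$ independent rounds. In the first case of (ii), the chain rule gives $D(\mathbb P_0\|\mathbb P_B)\le\kappa\mathbb E_0T_B$, and Pinsker's inequality applies. In the second, coupling the transcripts until they first differ gives $\mathrm{TV}\le\min(1,\kappa\mathbb E_0T_B)$. This proves (4).

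A recording meets at most $r$ cells, so $\sum_BT_B\le2^rL$. Averaging (4) over $\mathcal F'$ gives
$$\frac12\le\frac1{|\mathcal F'|}\sum_{B\in\mathcal F'}\mathbb P_B(\text{the answer for $i$ is }B)\le\frac14+\sqrt{\frac{\kappa2^rL}{|\mathcal F'|}}.$$
Hence $L\ge c|\mathcal F|/\kappa$. ■

### B. Candidates That Must Be Measured Separately

Let $r\le2K$ and $t=r-K-1$, so that $0\le t<K$. A recording of a target and one candidate set has room for $t$ more processes. We want many candidate sets with the same parity, such that no $t$ additional processes can check that parity.

*Lemma 5.4:* Let $n=2^b\ge K$ and $d=tb+K+1$. There are vectors $u,v_1,\dots,v_n\in\mathbb F_2^d$ and a family $\mathcal F$ of at least $cn^{K-t}$ subsets of $[n]$, each of size $K$, such that:

(a) $\sum_{j\in B}v_j=u$ for all $B\in\mathcal F$;

(b) $(v_j)_{j\in B\cup J}$ is linearly independent whenever $B\in\mathcal F$ and $|J|\le t$;

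(c) each index lies in at most $n^{K-t-1}$ members of $\mathcal F$.

*Proof:* Choose the $v_j$ independently and uniformly. A $K$-set $B$ violates (b) only if some nonempty set, made of part of $B$ and at most $t$ other indices, sums to zero. There are at most $2^Kn^t=2^{d-1}$ such sets, and each sums to zero with probability $2^{-d}$. For some choice of the vectors, at least half of all $K$-sets therefore satisfy (b).

Let $u$ be the most frequent sum among these sets, and let $\mathcal F$ consist of those with sum $u$. Then $|\mathcal F|\ge2^{-d-1}\binom nK\ge cn^{K-t}$.

Distinct $B,B'\in\mathcal F$ have equal sums, so the vectors indexed by $B\cup B'$ are dependent. By (b), $|B'\setminus B|>t$. Thus each set of $K-t$ indices lies in at most one member, which gives (c). ■

To separate the candidates by a margin, we scramble all the bits $U_j$ on a rare event. That event is secret-shared, so a recording that covers a candidate cannot tell when it has occurred.

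*Lemma 5.5:* For $r\le2K$ and every large power of two $n$, there is a hiding scheme with $|\mathcal F|\ge cn^{2K+1-r}$ and $\kappa\le C\varepsilon^2$.

*Proof:* Put $p=8\varepsilon\le1/2$.

*The base.* First let $K\ge2$, and take the vectors and family of Lemma 5.4. For large $n$ we have $d\le(t+1)b$. Pad the vectors with zeros to length $(t+1)b$.

Let $Z^1,\dots,Z^K$ be independent uniform vectors of that length, with sum $Z$. Independently, let $F$ be Bernoulli($p$), and let $F^1,\dots,F^K$ be uniform bits subject to having sum $F$. Call $(Z^s,F^s)$ the $s$th *share*. Any $K-1$ shares are jointly independent of $(Z,F)$.

The inputs of $U_j$ are the $K$ processes
$$G_{j,s}=(\langle v_j,Z^s\rangle,F^s),\qquad s\in[K].$$
Their sum is $(\langle v_j,Z\rangle,F)$, so we may define
$$U_j=\begin{cases}\langle v_j,Z\rangle&\text{if }F=0,\\ \text{a fresh fair bit}&\text{if }F=1.\end{cases}$$

We must produce the $G_{j,s}$ with $O(n)$ processes. Cut each $Z^s$ into $t+1$ blocks of $b$ bits. For a block $(z_1,\dots,z_b)$, make $z_a$ a source on level $a-1$. For each word $y\in\{0,1\}^a$ with $1\le a\le b$, place on level $a$ a process holding $y_1z_1+\dots+y_az_a$. Its inputs are $z_a$ and, if $a>1$, the process for $(y_1,\dots,y_{a-1})$. This takes at most $3n$ processes per block. On level $b+1$, form each $\langle v_j,Z^s\rangle$ as a sum of $t+1\le K$ processes from level $b$.

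Make $F^1,\dots,F^{K-1}$ sources on level $b$, and copy them to level $b+1$. One more process on level $b+1$ forms $F^K$ by adding its own random bit $F$ to their sum. Each $G_{j,s}$ then has two inputs.

The base has at most $Cn$ processes and indegree at most $K$. The value of every process below the $U_j$ is a function of a single share.

For $K=1$, where $t=0$, use instead one source $(Z,F)$, with $Z$ a fair bit, as the input of every $U_j$. Take $v_j=u=1$, and let $\mathcal F$ consist of all singletons. Properties (a)–(c) hold, and the rest of the proof is the same.

*The targets.* The cell of $j$ is $\{U_j\}$. The rule for $B$ makes the target $Y$ equal to $\sum_{j\in B}U_j$, flipped with probability $1/4$. The reference rule makes $Y$ equal to $\langle u,Z\rangle$, flipped with probability $1/4$, when $F=0$, and a fair bit when $F=1$. By (a), the two rules agree when $F=0$. By (c), each index lies in at most $C|\mathcal F|/n$ members.

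*The gap and condition (i).* Fix $j\in B$, and condition on all other base variables and all other targets. No other target uses $U_j$, so it remains a fair bit when $F=1$. The conditional law of $Y$ is thus exactly the reference rule. This proves (i). It also shows that the gap is at least
$$p\big(\log2-h_2(1/4)\big)>p/8=\varepsilon.$$

*Condition (ii).* Let $S$ cover $B$, and let $W$ collect its variables other than $Y$. Apart from constants, $W$ consists of:

- the bits $U_{B\cup J}$, for some $J$ with $|J|\le t$;
- functions of at most $t<K$ shares;
- at most $t$ other targets.

The bits $U_{B\cup J}$ are jointly uniform given $F=0$, by (b), and also given $F=1$. The shares involved are independent of $(Z,F)$ and of the fresh bits. Hence the first two parts of $W$ are jointly independent of $F$. Given these parts and $F$, each value of the third part has probability between $4^{-t}$ and $1$. By Bayes' rule,
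$$\mathbb P(F=1\mid W)\le\frac{4^tp}{1-p}\le4^Kp. \tag{5}$$

The law of $W$ is the same under $Q_0$ and $Q_B$. Given the base, the probabilities of $Y=1$ under the two rules agree if $F=0$ and differ by $1/4$ if $F=1$. By (5), given $W$ they differ by at most $4^{K-1}p$. Both lie in $[1/4,3/4]$. Bounding divergence by $\chi^2$ gives
$$D(Q_0\|Q_B)\le\tfrac{16}{3}\,(4^{K-1}p)^2\le C\varepsilon^2.\qquad■$$

### C. Candidates That Are Rarely Active

The first term of (2) comes from a system that is almost always silent, and whose activity no $K$ processes can reliably detect.

*Lemma 5.6:* For every $r>K$ and every large $n$, there is a hiding scheme in which $\mathcal F$ consists of all $K$-subsets of $[n]$ and $\kappa\le C\varepsilon/\log(1/\varepsilon)$.

*Proof:* Put $p=C_1\varepsilon/\log(1/\varepsilon)$ for a large constant $C_1$. Since $\varepsilon$ is small, $(K+1)p\le1/4$. The rule for $B$ is $Y=\sum_{j\in B}U_j$.

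For $K=1$, let the $U_j$ be independent Bernoulli($p$) sources, each its own cell. The reference target is another independent Bernoulli($p$) bit. Then (i) holds, $\mathrm{TV}(Q_0,Q_B)\le2p$, and the gap is $h_2(p)>\varepsilon$.

For $K\ge2$, take independent Bernoulli($p$) sources $F_1,\dots,F_{K+1}$. On the next level put $V_{j,s}=F_sR_{j,s}$, where $R_{j,s}$ is a fresh fair bit. On the two levels after that put
$$V_j'=\sum_{s\le K}V_{j,s},\quad V_j''=V_{j,K+1},\qquad\text{and then}\qquad U_j=V_j'+V_j''.$$
The cell of $j$ consists of the $V_{j,s}$, $V_j'$, $V_j''$ and $U_j$. The reference target is zero if all $F_s$ vanish, and a fair bit otherwise.

Given the base outside its cell and the other targets, each $U_j$ with $j\in B$ is zero if all $F_s$ vanish and fair otherwise. This gives (i). The two rules agree when all $F_s$ vanish, so $\mathrm{TV}(Q_0,Q_B)\le(K+1)p$.

For the gap, let $E$ be a set of at most $K$ base processes that does not contain all of $U_B$. There are $j\in B$ and $s$ such that $E$ contains neither $F_s$, nor $V_{j,s}$, nor a descendant of $V_{j,s}$. Indeed, if $E$ misses the cell of some $j\in B$, take any $s$ with $F_s\notin E$. Otherwise $E$ consists of one process from each of these $K$ cells. For some $j$ that process is not $U_j$, and so it does not involve some $V_{j,s}$.

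Consider the event that $F_s$ is the only nonzero source, $R_{j,s}=1$, and $R_{k,s}=0$ for every other $k$ that lies in $B$ or whose cell meets $E$. It has probability at least $4^{-K}p/2$. On it, $Y=1$ and all of $E$ is zero.

On the other hand, $\mathbb P(Y=1)\le(K+1)p$, and all of $E$ is zero with probability at least $1/2$. Therefore
$$H(Y\mid E)\ge\frac{4^{-K}p}{2}\log\frac1{2(K+1)p}>\varepsilon$$
for large $C_1$ and small $\varepsilon$. Since $H(Y\mid U_B)=0$, the gap exceeds $\varepsilon$. ■

*Theorem 5.7:* Let $q\ge8$, $m\ge C$, $\varepsilon\le c$ and $1\le w\le m$. Then
$$c\,w\,\Psi_r\le N_r(m,w,\varepsilon)\le C\,w\log(2w)\,\Psi_r.$$
In particular, $N_r(m,1,\varepsilon)=\Theta(\Psi_r)$.

*Proof:* The upper bound is Theorem 4.2. For the lower bound, take a power of two $n\ge cm$ for which the bases above have at most $m/2$ processes. Lemma 5.3 gives the first term of (2) from Lemma 5.6, and the second from Lemma 5.5. The larger term is at least $\Psi_r/2$. ■

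Two consequences bear on the design choices in [1].

1) A joint search for the whole graph improves on distributed search by at most a factor $C\log m$.
2) The order worth using depends on the size of the network. For $r\le2K$, the second term of (2) is at most the first exactly when $m^{r-K-1}\varepsilon\log(1/\varepsilon)\ge1$. If $m\ge1/\varepsilon$, one process beyond the minimum is already as good as any fixed number.

## VI. FIXED DESIGNS AND UNIFORMLY POSITIVE NETWORKS

The algorithm of [1] decides in advance which statistics to use, and so does the following sample version of it. Estimate $h(B)$ within $\varepsilon/5$ for every $B$ with $|B|\le K$. Then intersect the sets whose estimates are within $\varepsilon/2$ of the smallest. When all estimates are accurate, these are exactly the complete sets. By Lemma 4.1(b) and a union bound, time $Cm^K\varepsilon^{-2}\log m$ suffices for one process. Without adaptivity, orders up to $2K$ can save at most the logarithm.

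*Theorem 6.1:* Let $q\ge8$, $m\ge C$, $\varepsilon\le c$ and $K<r\le2K$. Suppose that a procedure of order $r$ chooses all its recordings before seeing any data, and finds $A(1)$ with probability at least $2/3$ throughout $\mathcal N(m,\varepsilon)$. Then its time is at least $cm^K/\varepsilon^2$.

*Proof:* Use the scheme of Lemma 5.5 with a constant $n$, large enough that $\mathcal F$ has two members $B$ and $B'$. Attach one target, labeled $1$, and pad to $m$ processes. Assign the remaining labels uniformly at random.

A given recording covers $B$ with probability at most $\binom{r-1}K/\binom{m-1}K\le Cm^{-K}$, and likewise for $B'$. For every labeling, Lemma 5.1 gives $\mathrm{TV}(\mathbb P_B,\mathbb P_{B'})\ge1/3$. The proof of (4) applies to this procedure as well. The triangle inequality and averaging over labelings give
$$\tfrac13\le2\sqrt{C\varepsilon^2Nm^{-K}}.\qquad■$$

| Order | Adaptive, up to constants | Fixed design, within $\log m$ |
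|---|---|---|
| $r=K+1$ | $m^K/\varepsilon^2$ | $m^K/\varepsilon^2$ |
| $K+1<r\le2K$ | $m^{2K+1-r}/\varepsilon^2+m^K\log(1/\varepsilon)/\varepsilon$ | $m^K/\varepsilon^2$ |
| $r\ge2K+1$ | $m^K\log(1/\varepsilon)/\varepsilon$ | not treated |

Table 1. Worst-case recording time for the parents of one process, under the hypotheses of Theorem 5.7.

As in [1], we have assumed positivity without a uniform bound. With such a bound, the intersection property [1, Lemma 5.1] becomes quantitative, and the minimal order achieves a rate of $1/\varepsilon$.

*Theorem 6.2:* Fix $\alpha>0$, and let $m>K$ and $\varepsilon\le1/2$. On the networks in $\mathcal N(m,\varepsilon)$ whose factors $P_i$ are all at least $\alpha$, a procedure of order $K+1$ finds $A(1),\dots,A(w)$ with probability at least $2/3$ in time $C_\alpha w\log(2w)\,m^K/\varepsilon$.

*Proof:* Let $B$ be a complete $K$-set and $B'$ an incomplete one. Put
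$$J=B\cap B',\qquad a=h(J)-h(B),\qquad a'=h(J)-h(B').$$
Then $a'\ge0$ and $g=a-a'=h(B')-h(A(i))\ge\varepsilon$.

Let $\omega$ be the largest $\ell_1$ distance between the transition laws of process $i$ at two states that agree on $B'\cup\{i\}$. Replacing $B'$ by $J$ does not change $\omega$, because the two sets contain the same parents. Bounding divergence by $\chi^2$ then gives $a\le\omega^2/\alpha$.

Every configuration of $A(i)\cup B'\cup\{i\}$ has stationary probability at least $\alpha^{2K+1}$. At one of two configurations attaining $\omega$, the transition law is at distance at least $\omega/2$ from the prediction based on $B'\cup\{i\}$. Pinsker's inequality gives $g\ge\alpha^{2K+1}\omega^2/8$. Hence $a\le C_\alpha g$, and
$$\sqrt a-\sqrt{a'}\ge\frac g{2\sqrt a}\ge c_\alpha\sqrt\varepsilon. \tag{6}$$

Each of $a$ and $a'$ is a conditional mutual information $\phi(P)$, where the law $P$ can be sampled at order $K+1$ and has entries at least $\alpha^{K+2}$. The function $\phi$ is smooth and nonnegative on the open simplex. Consider the compact convex set of laws with entries at least $\alpha^{K+2}/2$. Taylor's formula at $P-\sigma\nabla\phi(P)$, for a small fixed $\sigma$, gives $|\nabla\phi|^2\le C_\alpha\phi$ on that set. Thus $\sqrt\phi$ is Lipschitz there.

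It follows that medians of plug-in estimates recover $\sqrt a$ and $\sqrt{a'}$ within $c_\alpha\sqrt\varepsilon/3$, with error probability $\delta$, from $C_\alpha\varepsilon^{-1}\log(1/\delta)$ samples. By (6), keeping the set with the larger estimate is a valid comparison. Use it in one knockout among all $K$-sets, and use the same estimator for line 4 of Algorithm 1. The accounting in Theorem 4.2 completes the proof. ■
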